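# Metric Distortion with Arbitrary Binary Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebadian, Halpern, and Micha showed that $t$ pairwise comparisons per voter give optimal deterministic metric distortion $\Theta(m/t)$ for $m>t$ candidates. For very large candidate sets, they proposed using stronger queries or geometric structure. We determine what both can achieve when each of $n$ voters answers $t$ arbitrary yes/no questions and computation is unrestricted.

When the metric is unknown, the optimal deterministic distortion is $\Theta(1+\log m/t)$ whenever $nt\ge\log m$. The optimal randomized distortion is $\Theta(1+\log m/(t+\log n))$ whenever $n\ge\log^2m$.

When the distances between candidates are known, we determine the optimal distortion of every finite metric space up to universal constant factors. For deterministic algorithms with $n\ge300\log m$, it measures concentration in the space. For $t=1$, this is the average distortion of embedding the space into the line. For randomized algorithms with $t\le\log n$ and $n$ at least a constant times $\log^3m$, it is a nonlinear spectral gap of the space.

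## 1 Introduction

Suppose a community must agree on a paragraph of text, or on the parameters of a model. Each candidate has a short description, but candidates vastly outnumber voters, and each voter will answer only a few questions.

Ebadian et al. [2024] studied such elicitation in the metric distortion framework, with pairwise comparisons as the questions. They observed that their guarantees become impractical on enormous domains, since every candidate must appear in some query. Two of the directions they left open were more powerful queries and additional structure, such as a low-dimensional feature space.

There are many ways to strengthen a query. One can ask for a rating, an intensity of preference, a preference between two sets, or a feature of one's favorite candidate. A single such question may concern every candidate at once, so counting arguments for pairwise comparisons no longer apply. To treat all these formats together, we allow any yes/no question and ask:

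*How low can the distortion be when each voter answers only a few questions, whatever those questions are? If the geometry of the candidates is known, which property of it determines the answer?*

### 1.1 Our approach and results

For unknown metrics, we prove (Theorem 1) that the optimal deterministic and randomized distortions are, respectively,
$$\Theta\Big(1+\frac{\log m}{t}\Big)\quad(nt\ge\log m)\qquad\text{and}\qquad\Theta\Big(1+\frac{\log m}{t+\log n}\Big)\quad(n\ge\log^2m).$$
The algorithms are single-pass. The lower bounds allow any number of passes, and even questions about exact distances. Stronger queries therefore improve the dependence on $m$ exponentially, but distortion $D$ still requires $n2^t\ge m^{\Omega(1/D)}$. To choose among long strings with constant distortion, voters must send a constant fraction of a string's length, or there must be exponentially many of them.

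We next suppose that the candidates form a known metric space $X$, and give algorithms that are optimal for each individual $X$ up to universal constant factors.

- **Deterministic algorithms** (Theorem 2). For $n\ge300\log m$, the optimal distortion is $\Theta(\kappa_t(X))$, where $\kappa_t$ measures how strongly distributions on $X$ can concentrate. For $t=1$, this identifies distortion in voting with average distortion in the theory of embeddings.
- **Randomized algorithms** (Theorem 3). For $n\ge c_0\log^3m$ and $t\le\log n$, where $c_0$ is a universal constant, the optimal distortion is $\Theta(\gamma_{1/n}(X))$. This parameter measures how short the edges of an expander placed in $X$ can be. One question per voter suffices.

Table 1 evaluates these parameters on standard classes of spaces.

| Known candidate space | Deterministic | Randomized |
|---|---|---|
| Doubling dimension at most $k$ | $\Theta(1+k/t)$ | $\Theta(1+k/\log n)$ |
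| Subset of Euclidean $\mathbb R^k$ | $\Theta(1+\sqrt{k/t})$ | $\Theta(1)$ |
| Subset of $\ell_\infty^k$ | $\Theta(1+\log k/t)$ | $\Theta(1+\log k/\log n)$ |
| Planar graph metric | $\Theta(1)$ | $\Theta(1)$ |

Table 1: Worst-case optimal distortion within each class. Deterministic upper bounds assume $n\ge300\log m$. The randomized column assumes $t\le\log n$, and its upper bounds assume $n\ge c_0\log^3m$.

### 1.2 Related Work

The closest works are Ebadian et al. [2024] and Kempe [2020]. Kempe proves an $\Omega(m/t)$ bound for deterministic one-round rules in which all voters use the same $t$-bit encoding. He leaves multi-round rules as a direction for future work. Theorem 1 settles this tradeoff when questions may differ between voters. He also notes that one random comparison per voter gives constant distortion with high probability in a large electorate. Lemma 5 is a version of this observation in expectation.

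Metric distortion is due to Anshelevich et al. [2018]. Plurality Veto [Kizilkaya and Kempe, 2022] attains the optimal deterministic distortion of 3 with $O(\log m)$ bits per voter. Our lower bound shows that $\Omega(\log m)$ bits are needed for any constant deterministic distortion. Our first upper bound applies the single-pass Plurality Veto of Ebadian et al. along a tree of candidate sets, and its analysis uses their telescoping argument. Chen et al. [2026] give a tree-based variant of Plurality Veto with few rounds and low communication, and we claim no novelty for running that rule along a tree.

Anshelevich and Zhu [2021] study known candidate positions when voters report top choices or rankings. Ge et al. [2026] study few-query elicitation for linear utilities.

Average distortion into the line was studied by Rabinovich [2008] and Feige et al. [2008], and nonlinear spectral gaps by Mendel and Naor [2014]. Related expansion parameters give bounds for nearest neighbor search [Panigrahy et al., 2010; Andoni et al., 2018]. The latter work uses a dichotomy between a heavy ball and a good cut, as we do. We also draw on multiplicative weights for noisy search [Emamjomeh-Zadeh et al., 2016], region growing [Leighton and Rao, 1999], and the minimax approach to statistical queries [Feldman, 2017]. The use of Grothendieck's inequality to pass from discrepancy to eigenvalues follows Alon et al. [2010].

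## 2 Model

Logarithms are base 2. Throughout, $m,n\ge2$ and $t\ge1$ are integers.

**Metric Voting.** A set $C$ of $m$ candidates and a set $V=[n]$ of voters lie in a pseudometric $d$. Each voter ranks the candidates by nondecreasing distance, breaking ties arbitrarily. We write $z_i$ for the favorite of voter $i$, so $d(z_i,b)\le2d(i,b)$ for every $b\in C$. Let $\mathrm{cost}(a)=\sum_i d(i,a)$. The triangle inequality gives
$$\mathrm{cost}(a)-\mathrm{cost}(b)\le n\,d(a,b)\le\mathrm{cost}(a)+\mathrm{cost}(b).\tag{1}$$

**Algorithms with Binary Queries.** A query asks one voter for a Boolean function of her ranking. A *$t$-query algorithm* makes at most $t$ queries to each voter, in any order and with any adaptivity, and returns a candidate. A question with $q$ possible answers can be asked with $\lceil\log q\rceil$ queries. An algorithm is *single-pass* if it queries voters in nondecreasing order of index.

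**Distortion.** An algorithm has distortion at most $D$ if its output $a$ satisfies $\mathbb E\,\mathrm{cost}(a)\le D\min_b\mathrm{cost}(b)$ on every instance. Let $\mathrm{Det}(m,n,t)$ and $\mathrm{Rand}(m,n,t)$ be the optimal deterministic and randomized distortions.

### 2.1 Known Geometry

If the algorithm knows the metric space $X$ formed by the $m$ candidates, we write $\mathrm{Det}(X,n,t)$ and $\mathrm{Rand}(X,n,t)$. Voters need not lie in $X$.

Let $A^r=\{x\in X:d(x,A)\le r\}$ and $B(a,r)=\{a\}^r$. For a distribution $\nu$ on $X$, let $\Delta(\nu)=\mathbb E\,d(x,x')$, where $x,x'\sim\nu$ are independent. Every point $a$ satisfies
$$\mathbb E_{x\sim\nu}\,d(a,x)\ge\Delta(\nu)/2.\tag{2}$$
We call $\nu$ *$R$-spread* if every ball of radius $R$ has mass at most $1/2$.

**Definition 1 (Concentration).** *$\kappa_t(X)$ is the least $\kappa$ such that every distribution $\nu$ on $X$ has a set $A$ with $\nu(A)\ge2^{-t}$ and $\Delta(\nu)\le\kappa\,\mathbb E_{x\sim\nu}\,d(x,A)$.*

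The *average distortion of $X$ into the line* is the least $\alpha$ such that every $\nu$ admits a 1-Lipschitz $f:X\to\mathbb R$ with $\Delta(\nu)\le\alpha\,\mathbb E|f(x)-f(x')|$. We have
$$\alpha\le\kappa_1(X)\le4\alpha.$$
For the first inequality, take $f=d(\cdot,A)$. For the second, let $M$ be a median of $f$ and use $|f(x)-M|\le d(x,\{f\le M\})+d(x,\{f\ge M\})$.

**Definition 2 (Nonlinear spectral gap).** *For $0<\lambda\le1/2$, a $\lambda$-expander is a Markov kernel $K$ on a subset of $X$, reversible with respect to a positive distribution $\nu$ on that subset, such that $\|Kf-\mathbb E_\nu f\|_{L_2(\nu)}\le\lambda\|f\|_{L_2(\nu)}$ for all real $f$. Its edge length is $\ell(K)=\mathbb E\,d(x,y)$, where $x\sim\nu$ and $y\sim K(x,\cdot)$. Let $\gamma_\lambda(X)$ be the least $\gamma$ such that $\Delta(\nu)\le\gamma\,\ell(K)$ for every $\lambda$-expander.*

Both parameters are finite and at least 1. Also, $\kappa_t$ is nonincreasing in $t$, and $\gamma_\lambda$ is nondecreasing in $\lambda$. Since $K^j$ is a $\lambda^j$-expander of edge length at most $j\ell(K)$,
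$$\gamma_\lambda\le j\,\gamma_{\lambda^j}.\tag{3}$$
Finally, for every $\lambda$-expander and every real $f$,
$$\mathbb E|f(x)-f(x')|\le2\,\mathbb E|f(x)-f(y)|.\tag{4}$$
For indicators, this follows from $\Pr[x\in A,\,y\notin A]\ge(1-\lambda)\nu(A)(1-\nu(A))$. Integrating over level sets gives the general case.

## 3 $t$-Query Algorithms

We first settle the case of an unknown metric.

**Theorem 1.** *If $nt<\log m$, no algorithm has finite distortion. If $nt\ge\log m$, then*
$$\mathrm{Det}(m,n,t)=\Theta\Big(1+\frac{\log m}{t}\Big).$$
*If $n\ge\log^2m$, then*
$$\mathrm{Rand}(m,n,t)=\Theta\Big(1+\frac{\log m}{t+\log n}\Big).$$
*Both upper bounds are achieved by single-pass algorithms. Both lower bounds hold for all $n$.*

### 3.1 Lower Bounds

We prove lower bounds for an arbitrary known space $X$, so that they also apply in Section 4. All voters are placed at points of $X$, with a fixed tie-breaking rule. The proofs allow a query to be any Boolean function of the voter's location.

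**Lemma 1.** *For all $X,n,t$, we have $\mathrm{Det}(X,n,t)\ge\kappa_t(X)/4$.*

*Proof.* Fix $\nu$ and an algorithm of distortion $D$. Let $S_i$ be the set of locations consistent with voter $i$'s answers. Answer each query so as to retain at least half of the mass of $S_i$. When the algorithm returns a candidate $a$, we have $\nu(S_i)\ge2^{-t}$ for all $i$.

For any $b\in X$, placing each voter $i$ at a point of $S_i$ nearest to $b$ produces these same answers. Thus (1) gives
$$n\,d(a,b)\le(D+1)\sum_i d(b,S_i).$$
Average over $b\sim\nu$ and apply (2). For some $i$, we obtain $\Delta(\nu)\le4D\,\mathbb E\,d(b,S_i)$. ∎

**Lemma 2.** *For all $X,n,t$, we have $\mathrm{Rand}(X,n,t)\ge\gamma_\lambda(X)/32$, where $\lambda=1/(4n2^{t/2})$.*

*Proof.* Fix an algorithm of distortion $D$ and a $\lambda$-expander $K$. Write $\Delta=\Delta(\nu)$ and $\ell=\ell(K)$. We must show $\Delta\le32D\ell$, so we may assume $\Delta>32\ell$. By (4), the function $d(a,\cdot)$ has mean absolute deviation at most $2\ell$. Hence (2) and Markov's inequality give
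$$\Pr_{x\sim\nu}[d(a,x)\ge\Delta/4]\ge3/4\quad\text{for every }a\in X.\tag{5}$$

Draw $x\sim\nu$ and consider two experiments. In $P_1$, voter locations are drawn independently from $K(x,\cdot)$. In $P_0$, they are drawn independently from $\nu$, without regard to $x$.

Fix the algorithm's coins. The location profiles producing a transcript $\tau$ form a product $S_1\times\dots\times S_n$. Therefore
$$P_1(x,\tau)=P_0(x,\tau)\prod_iL_i,\qquad L_i=\frac{K(x,S_i)}{\nu(S_i)}.$$
Transcripts with some $\nu(S_i)=0$ occur in neither experiment. Under $P_0$, the point $x$ is independent of $\tau$, so the total variation distance between the two laws of $(x,\tau)$ is
$$\mathbb E_0\Big(1-\prod_iL_i\Big)_+\le\sum_i\mathbb E_0|1-L_i|\le\lambda\sum_i\mathbb E_0\,\nu(S_i)^{-1/2}.$$
The last step applies Definition 2 to the indicator of $S_i$.

Once the other voters' locations are fixed, the possible sets $S_i$ partition $X$ into at most $2^t$ parts. Each part occurs under $P_0$ with probability equal to its mass. Thus $\mathbb E_0\,\nu(S_i)^{-1}\le2^t$, and the total variation distance is at most $\lambda n2^{t/2}=1/4$.

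By (5), the output $a$ satisfies $d(a,x)\ge\Delta/4$ with probability at least $1/2$ under $P_1$. Averaging over the coins and using (1),
$$n\Delta/8\le(D+1)\,\mathbb E_1\,\mathrm{cost}(x)=(D+1)n\ell.\qquad∎$$

*Proof of Theorem 1 (lower bounds).* If $nt<\log m$, each setting of the coins permits fewer than $m$ outputs. So for some $b$, the algorithm misses $b$ with positive probability when all voters are located at $b$. Its distortion is infinite.

For every large $m$, there is a 16-regular graph on $m$ vertices whose random walk $K$ is a $1/2$-expander [Friedman, 2008]. Let $X$ be its shortest-path metric and let $\nu$ be uniform. Bounded degree implies $\Delta(\nu)=\Omega(\log m)$, so $\gamma_{1/2}(X)=\Omega(\log m)$. Lemma 2 and (3) give the randomized bound.

Now let $\nu(A)\ge2^{-t}$. If $d(x,A)>j$, then $K^j(x,A)=0$. By Chebyshev's inequality, this has probability at most $2^t4^{-j}$. Hence $\mathbb E\,d(x,A)\le t+1$, and Lemma 1 gives the deterministic bound. ∎

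### 3.2 Matching Upper Bounds

A *menu* is a nonempty set of candidates. A voter ranks menus by her favorite candidate in each.

**Lemma 3.** *If voter $i$ weakly prefers menu $A$ to menu $A'$, then $d(b,A)\le d(b,A')+2d(i,b)$ for every $b\in C$.*

*Proof.* We have $d(b,A)\le d(b,i)+d(i,A)\le d(b,i)+d(i,A')\le2d(b,i)+d(b,A')$. ∎

A *selector* queries a block of $N$ voters and chooses one menu $A^*$ from a list of at most $q$ disjoint menus $A_j$. It is *$c$-accurate* if, for every $b\in C$,
$$\mathbb E\,d(b,A^*)\le\min_jd(b,A_j)+c\,\omega,$$
where $\omega$ is the block's average distance to $b$.

**Lemma 4.** *For every $N\ge1$, there is a deterministic, single-pass, 4-accurate selector making $\lceil\log q\rceil$ queries per voter.*

*Proof.* Apply the single-pass Plurality Veto of Ebadian et al. [2024] to the menus. Each of the first $h=\lceil N/2\rceil$ voters places a token on her favorite menu. Each of the next $h-1$ voters removes a token from her least preferred menu that still has one. The menu $A^*$ holding the last token wins.

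Let $\mu=\min_jd(b,A_j)$. If $i$ places a token on $A$ and $i'$ removes it, then Lemma 3 gives
$$d(b,A^*)\le d(b,A)+2d(i',b)\le\mu+2d(i,b)+2d(i',b).$$
If $i$ places the surviving token, then $d(b,A^*)\le\mu+2d(i,b)$. Summing over tokens gives $h(d(b,A^*)-\mu)\le2N\omega$. ∎

**Lemma 5.** *For $N\ge2q^2\lceil\log q\rceil$, there is a randomized, single-pass, 64-accurate selector making at most one query per voter.*

*Proof.* Assume $q\ge2$ and let $j=2\lceil\log q\rceil$. Assign disjoint, uniformly random groups of $2j-1$ voters to the pairs of menus. Direct each pair from the menu its group's majority prefers to the other. Return a *king* of this tournament, that is, a vertex reaching every other in at most two steps. Any vertex of maximum outdegree is a king.

Let $M$ be the largest median of $d(i,b)$ over the groups. Every majority contains a voter with $d(i,b)\le M$. By Lemma 3, the king's distance to $b$ exceeds the minimum by at most $4M$.

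At most a $1/u$ fraction of the block has $d(i,b)>u\omega$. A union bound over groups and their $j$-element subsets gives
$$\Pr[M>u\omega]\le q^24^ju^{-j}\le(8/u)^j.$$
Since $j\ge2$, integration yields $\mathbb EM\le16\omega$. ∎

**Algorithm Description.** Algorithm 1 takes a selector for $q\ge2$ menus. It forms $L=\lceil\log m/\log q\rceil$ consecutive blocks of $\lfloor n/L\rfloor$ voters and starts with the menu $C$. For each block, it splits the current menu as evenly as possible into at most $q$ parts and keeps the part chosen by the selector. After $L$ blocks, one candidate $a$ remains.

**Distortion Analysis.** Each block increases the menu's distance to the optimum by an additive amount.

*Proof of Theorem 1 (upper bounds).* Let $b$ be optimal and suppose $n\ge L$. Since $d(b,C)=0$, summing the guarantees of a $c$-accurate selector gives $\mathbb E\,d(a,b)\le c\,\mathrm{cost}(b)/\lfloor n/L\rfloor$. By (1), the distortion is at most $1+2cL$.

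Lemma 4 with $q=2^t$ therefore gives distortion at most $1+8\lceil\log m/t\rceil$ whenever $nt\ge\log m$.

Suppose $n\ge\log^2m$ and take $q=\lfloor n^{1/8}\rfloor$. For $n$ above a universal constant, the blocks have size at least $\sqrt n/4$ and Lemma 5 applies. The distortion is then $O(1+\log m/\log n)$. For smaller $n$, the number $m$ is bounded and the deterministic algorithm suffices. Choosing the better algorithm proves the randomized bound. ∎

## 4 Algorithms with Known Geometry

We now show that Lemmas 1 and 2 are tight in every space, given polylogarithmically many voters and, for Lemma 2, $t\le\log n$.

### 4.1 Deterministic Algorithms

**Theorem 2.** *For every $m$-point space $X$, every $t$, and every $n\ge300\log m$,*
$$\kappa_t(X)/4\le\mathrm{Det}(X,n,t)\le1+4000\,\kappa_t(X).$$
*The upper bound is achieved by a single-pass algorithm.*

For constant $t$, this number of voters is optimal up to a constant factor, since finite distortion requires $nt\ge\log m$ in every space.

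Write $\kappa=\kappa_t(X)$. The following lemma, proved in Appendix A, supplies the questions. Every possible answer either locates the voter's favorite or places it far from a constant fraction of a given distribution.

**Lemma 6.** *For every distribution $\nu$ and every $r\ge0$, there is a partition of $X$ into at most $2^t$ parts such that each part $S$ has $\mathrm{diam}(S)\le18\kappa r$ or $\nu(S^r)\le11/12$.*

**Algorithm Description.** The algorithm knows neither the optimum nor the scale of its cost, so it searches for both together. Let $\mathcal R$ be the set of distances in $X$, including zero.

**Algorithm 2**

1. Give weight 1 to each pair $(x,r)\in X\times\mathcal R$.
2. For each voter $i$ in order:
   - Let $r_i$ be a weighted median of the second coordinate. Let $\nu_i$ be the weighted distribution of the first coordinate, conditioned on $r\le r_i$.
   - Apply Lemma 6 to $(\nu_i,r_i)$. Ask which part $S_i$ contains $z_i$.
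   - Halve the weight of each $(x,r)$ with $d(x,S_i)>r$ or $\mathrm{diam}(S_i)\le18\kappa r$.
3. Find a ball $B(a,\rho)$ of minimum radius that contains $S_i$ for at least $n/100$ indices $i$. Return $a$.

**Distortion Analysis.** We show that every pair is halved often. For the optimum at the correct scale, many of these halvings must come from sets of small diameter.

**Lemma 7.** *Let $n\ge300\log m$. If $b\in X$ satisfies $\sum_id(b,S_i)\le n\omega$, then $\rho\le1900\kappa\omega$ and $d(a,b)\le\rho+100\omega$. This holds however each $S_i$ is chosen from its partition.*

*Proof.* Consider step $i$. If $\mathrm{diam}(S_i)\le18\kappa r_i$, all pairs with $r\ge r_i$ are halved, and they carry at least half of the weight. Otherwise, the pairs with $r\le r_i$ and $d(x,S_i)>r_i$ carry at least $1/24$ of the weight, and all are halved. In both cases, the total weight is multiplied by at most $47/48$.

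There are at most $m^3$ pairs. A pair halved exactly $p$ times thus satisfies $2^{-p}\le m^3e^{-n/48}$, so
$$p\ge0.03n-3\log m\ge n/50.$$

Let $r$ be the largest element of $\mathcal R$ not exceeding $100\omega$. Since $d(b,S_i)\in\mathcal R$, fewer than $n/100$ indices have $d(b,S_i)>r$. The pair $(b,r)$ is halved at least $n/50$ times. Hence at least $n/100$ indices have both $d(b,S_i)\le r$ and $\mathrm{diam}(S_i)\le18\kappa r$. These sets lie in $B(b,19\kappa r)$, which proves the bound on $\rho$.

Among the at least $n/100$ sets in $B(a,\rho)$, one is within distance $r$ of $b$. This proves the second bound. ∎

*Proof of Theorem 2.* The lower bound is Lemma 1. For the upper bound, let $b$ be optimal. Since $d(b,S_i)\le d(b,z_i)\le2d(i,b)$, Lemma 7 applies with $\omega=2\,\mathrm{cost}(b)/n$. Now use (1). ∎

### 4.2 Randomized Algorithms

**Theorem 3.** *There is a universal constant $c_0$ such that, for every $m$-point space $X$, every $n\ge c_0\log^3m$, and every $t\le\log n$,*
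$$\mathrm{Rand}(X,n,t)=\Theta(\gamma_{1/n}(X)).$$
*The upper bound uses at most one query per voter, with some voters queried in random order.*

A randomized algorithm can use questions that are only weakly correlated with the location of the optimum. The next lemma, proved in Appendix B, shows that expanders with short edges are the only obstacle to finding such questions.

**Lemma 8.** *Let $0<\lambda\le1/2$, $\varepsilon=\lambda/768$, and $r\ge0$. Suppose $\nu$ is $8\gamma_\lambda r$-spread. Then there are a random pair of functions $f:X\to\{-1,1\}$ and $g:X\to[-1,1]$, and a fixed function $\varphi:X\to[-1,1]$, such that:*

1. *$\mathbb E_\nu g=0$ for every realization, and $\mathbb E_\nu\varphi\ge\varepsilon$;*
2. *if $x\in X$ and a random point $z\in X$, independent of $(f,g)$, satisfies $\mathbb E\,d(x,z)\le r$, then $\mathbb E[g(x)f(z)]\ge\varphi(x)$.*

**Algorithm Description.** Set
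$$\lambda=n^{-1/50},\quad\varepsilon=\lambda/768,\quad\theta=\varepsilon/16,\quad N=\lceil128\varepsilon^{-2}\ln m\rceil,\quad J=\lceil\log(1900\kappa_1)\rceil.$$
Split the voters into blocks $V_1,V_2,V_3$, each of size at least $n/4$.

**Algorithm 3**

1. Run Algorithm 2 on $V_1$ with $t=1$, obtaining $(a_0,\rho)$. Start a list $\mathcal L=\{a_0\}$.
2. For each $r\in\{\rho2^{-j}:0\le j\le J\}$, give every candidate $x$ weight $w(x)=1$. Repeat the following step $N$ times, stopping early if all weights vanish. Here $\nu$ denotes the current normalized weights.
   - If a ball of radius $8\gamma_\lambda r$ has mass above $1/2$, add its center to $\mathcal L$ and set the weights in that ball to zero.
   - Otherwise, draw $(f,g)$ from Lemma 8. Ask a uniformly random unqueried voter $i\in V_2$ for $f(z_i)$. Multiply each $w(x)$ by $1+\theta(g(x)f(z_i)-\varphi(x))$.
3. Apply Lemma 5 to $V_3$, with the members of $\mathcal L$ as singleton menus. Return the winner.

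**Distortion Analysis.** The second stage is likely to add a candidate near the optimum to the list. The candidate $a_0$ limits the loss when it does not.

*Proof of Theorem 3.* Since $1/(4n2^{t/2})\ge n^{-4}$, the lower bound follows from Lemma 2 and (3).

Lemma 1 and Theorem 1 imply $\kappa_1=O(\log m)$. The number of steps in the second stage, and hence $|\mathcal L|$, is therefore $O(n^{2/5})$. For large $c_0$, we have $\lambda\le1/2$, the first and third stages have enough voters, and at least $n/8$ voters of $V_2$ remain unqueried.

Let $b$ be optimal and put $\omega=16\,\mathrm{cost}(b)/n$. Conditional on any history, the next sampled voter in the second stage satisfies $\mathbb E\,d(z_i,b)\le\omega$. Lemma 7 gives
$$\rho\le1900\kappa_1\omega,\qquad d(a_0,b)\le\rho+100\omega\le2000\kappa_1\omega.$$
If $\rho\le\omega$, then $d(b,\mathcal L)\le101\omega$. Otherwise, one of the scales $r$ lies in $[\omega,2\omega]$. Consider the run at that scale.

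Each step multiplies the total weight by at most $1-\theta\varepsilon$, by part 1 of Lemma 8 or by the removal of a ball. Let $s_u=g(b)f(z_i)-\varphi(b)$ if step $u$ makes a query, and let $s_u=0$ otherwise. Then $|s_u|\le2$, and part 2 shows that $s_u$ has nonnegative conditional mean. By Azuma's inequality, $\sum_us_u>-\varepsilon N/4$ except with probability at most $e^{-\varepsilon^2N/128}\le1/m$.

Suppose this inequality holds and $w(b)$ is never set to zero. Then all $N$ steps occur. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$\ln m-\theta\varepsilon N\ge\ln w(b)\ge\theta\sum_us_u-4\theta^2N>-\theta\varepsilon N/2.$$
This contradicts the choice of $N$. So with probability at least $1-1/m$, some listed center is within $16\gamma_\lambda\omega$ of $b$.

In all cases,
$$\mathbb E\,d(b,\mathcal L)\le(101+16\gamma_\lambda+2000\kappa_1/m)\,\omega=O(\gamma_\lambda\omega).$$
The third stage adds at most $16\omega$. By (1), the distortion is $O(\gamma_\lambda)$, and (3) gives $\gamma_\lambda\le50\gamma_{1/n}$. ∎

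### 4.3 Feature Spaces

Theorems 2 and 3 reduce the elicitation problem to geometric estimates, which we carry out in Appendix C.

**Corollary 1.** *Under the assumptions of Theorems 2 and 3, respectively, the deterministic and randomized upper bounds in Table 1 hold for every finite space in the stated class. Each is matched by a space in that class. Under the assumptions of Theorem 3, every finite subset of a $k$-dimensional normed space has optimal randomized distortion $O(1+\log k/\log n)$.*

In particular, one yes/no answer from each of $\mathrm{poly}(k,\log m)$ voters gives constant expected distortion in any known $k$-dimensional normed feature space.

## 5 Discussion

Stronger queries and geometric structure help in different ways. Arbitrary questions make the worst-case distortion logarithmic in $m$, but expanders prevent any format with short answers from removing this dependence unless there are $m^{\Omega(1)}$ voters. Known geometry can remove it, to the extent measured by $\kappa_t$ and $\gamma_{1/n}$.

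Some randomized regimes remain open: unknown metrics with $n<\log^2m$, and individual spaces outside the assumptions of Theorem 3. We also do not know whether Theorem 3 can be achieved in a single pass over a fixed arrival order.

Finally, our bounds count queries only. We do not give efficient procedures for finding the questions in Lemmas 6 and 8, and a question about a large menu may be hard to answer. It would be useful to identify feature spaces in which simple, efficiently computable questions attain these bounds.

# Appendix

## A Proof of Lemma 6

If some ball $B(a,8\kappa r)$ has mass above $1/2$, use $B(a,8\kappa r+r)$ and its complement. So assume that $\nu$ is $8\kappa r$-spread.

Let $\delta=1/12$, and call a set $A$ *remote* if $\nu(A^{2r})\le1-\delta$. Suppose at most $2^t-1$ remote sets $A_j$ have a union $Y$ of mass at least $\delta$. Then the sets $A_j^r$ and $X\setminus Y^r$ cover $X$, and each has an $r$-neighborhood of mass at most $1-\delta$. Removing overlaps gives the desired partition. Assume, for a contradiction, that no such family exists. In particular, every remote set has mass below $\delta$.

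Take a maximal family of disjoint remote sets, each of mass at least $2\delta2^{-t}$. It has fewer than $2^{t-1}$ members, so its union $W$ has mass below $\delta$. Next, take an inclusion-maximal, possibly empty, set $T\subseteq X\setminus W$ with
$$\nu(T)<\delta,\qquad\nu(T^{2r}\setminus W)\le2\nu(T).$$
The set $U=X\setminus(W\cup T^{2r})$ has mass above $3/4$. Let $\nu'$ be $\nu$ conditioned on $U$. Balls of radius $8\kappa r$ have $\nu'$-mass at most $2/3$, so
$$\Delta(\nu')>8\kappa r/3.\tag{6}$$

Apply Definition 1 to $\nu'$ to obtain a set $A$. We may assume $A\subseteq U$, since intersecting with $U$ only increases distances to $A$. As $\nu(A)\ge\frac342^{-t}$, the maximality of the family implies that $A$ is not remote. Thus the sets
$$T_j=\{x\in U:d(x,A)>2rj\}$$
satisfy $\nu(T_1)<\delta$.

We claim that $\nu(T_{j+1})\le\nu(T_j)/2$ for all $j\ge1$. If this fails, $T'=T\cup T_{j+1}$ strictly contains $T$, and
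$$\nu((T')^{2r}\setminus W)\le\nu(T^{2r}\setminus W)+\nu(T_j)\le2\nu(T')<4\delta.$$
Then $\nu((T')^{2r})<5\delta$, so $T'$ is remote and has mass below $\delta$. This contradicts the maximality of $T$.

The claim gives
$$\mathbb E_{\nu'}\,d(x,A)\le2r\sum_{j\ge0}\nu'(T_j)\le2r\Big(1+\frac43\cdot2\delta\Big)\le\frac{8r}{3}.$$
This also holds for $r=0$, where the sets $T_j$ coincide and the claim forces them to have mass zero. By the choice of $A$, we get $\Delta(\nu')\le8\kappa r/3$, contradicting (6). ∎

## B Proof of Lemma 8

We use the factorization form of Grothendieck's theorem [Pisier, 2012]. If a real matrix $M$ satisfies $|g^\top Mh|\le\eta$ whenever $\|g\|_\infty,\|h\|_\infty\le1$, then there are probability vectors $p_1,p_2$ with
$$|g^\top Mh|\le2\eta\,\|g\|_{L_2(p_1)}\|h\|_{L_2(p_2)}\quad\text{for all }g,h.$$

A *channel* assigns to each $x\in X$ a distribution $P_x$ on $X$ with $\mathbb E_{z\sim P_x}d(x,z)\le r$. A *test* is a pair $f:X\to\{-1,1\}$ and $g:X\to[-1,1]$ with $\mathbb E_\nu g=0$. Its payoff is $\mathbb E[g(x)f(z)]$, where $x\sim\nu$ and $z\sim P_x$.

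We first show that every channel has a test with payoff at least $\varepsilon$. Suppose a channel has none. Draw $(x,z)$ as above, and let $y$ be an independent copy of $x$ conditional on $z$. The joint law $Q$ of $(x,y)$ is a symmetric positive semidefinite matrix with marginals $\nu$, and $\mathbb E\,d(x,y)\le2r$.

Set $M=Q-\nu\nu^\top$. For $g,h:X\to[-1,1]$,
$$|g^\top Mh|=\Big|\mathbb E\big[(g(x)-\mathbb E_\nu g)\,\mathbb E[h(y)\mid z]\big]\Big|\le2\varepsilon,$$
because every $[-1,1]$-valued function of $z$ is a convex combination of sign functions. Take $p_1,p_2$ from Grothendieck's theorem. Let $U$ consist of the points in the support of $\nu$ with $p_1(x)+p_2(x)\le64\nu(x)$. Then $\nu(X\setminus U)\le1/32$, and every $g$ supported on $U$ satisfies
$$g^\top Mg\le256\varepsilon\sum_x\nu(x)g(x)^2.\tag{7}$$

Repeatedly delete from $U$ any point with $Q(x,U)<\nu(x)/3$. Each deletion decreases $Q(U,X\setminus U)$ by at least $\nu(x)/3$, and this quantity starts at no more than $1/32$. The final set therefore has $\nu(U)\ge7/8$ and $Q(U,U)\ge3/4$.

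The kernel $K(x,y)=Q(x,y)/Q(x,U)$ on $U$ is reversible with respect to
$$\nu'(x)=Q(x,U)/Q(U,U)\le\tfrac43\nu(x).$$
Its eigenvalues are nonnegative because $Q$ is positive semidefinite. On the hyperplane $\sum_{x\in U}\nu(x)g(x)=0$, inequality (7) gives
$$g^\top Qg\le768\varepsilon\sum_{x\in U}Q(x,U)g(x)^2.$$
By the Courant–Fischer theorem, the second eigenvalue of $K$ is at most $\lambda$. Thus $K$ is a $\lambda$-expander, and $\ell(K)\le8r/3$. However, balls of radius $8\gamma_\lambda r$ have $\nu'$-mass at most $2/3$, so $\Delta(\nu')>8\gamma_\lambda r/3$. This contradicts Definition 2.

Channels form a compact convex set on which each payoff is linear. We may restrict to finitely many tests by taking $g$ to be a vertex of its polytope. The minimax theorem now gives a distribution over tests with expected payoff at least $\varepsilon$ on every channel.

For this distribution, let $\varphi(x)$ be the minimum of $\mathbb E[g(x)f(z)]$ over all admissible choices of $P_x$. Part 2 holds by definition. The minimizers form a channel, so $\mathbb E_\nu\varphi\ge\varepsilon$. ∎

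## C Proof of Corollary 1

We begin with two relations. For $s\ge t$,
$$\kappa_t=O(s/t)\cdot\kappa_s.\tag{8}$$
To see this, run Algorithm 2 with budget $s$, replacing each voter by a group of $\lceil s/t\rceil$ voters. Arrange the parts of the partition at the leaves of a $2^t$-ary tree. The group descends the tree, each member choosing her favorite child menu. By Lemma 3, the resulting part $S$ satisfies $d(b,S)\le2\sum_id(i,b)$, with the sum taken over the group. Lemma 7 gives distortion $O(s\kappa_s/t)$, and Lemma 1 gives (8).

Second, for $n\ge c_0\log^3m$,
$$\gamma_{1/n}=O(\kappa_{\lfloor\log n\rfloor}).\tag{9}$$
Apply Lemma 2 and Theorem 2 with $n'=\lceil300\log m\rceil$ voters and budget $t'=\lfloor\log n\rfloor$. For large $c_0$, we have $1/(4n'2^{t'/2})\ge1/n$, which proves (9).

In the upper bounds below, fix $\nu$ with $\Delta=\Delta(\nu)>0$, and choose $o\in X$ with $\mathbb E\,d(o,x)\le\Delta$.

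**Doubling spaces.** Suppose every ball is covered by $2^k$ balls of half its radius. The ball $B(o,2\Delta)$ has mass at least $1/2$, so some ball $A$ of radius $\Delta/4$ has mass at least $2^{-3k-1}$. By (2), $\mathbb E\,d(x,A)\ge\Delta/4$. Thus $\kappa_{3k+1}\le4$, and (8) and (9) give both upper bounds. The expander of Section 3.1 on $2^k$ points gives both lower bounds.

**Normed spaces.** Translate so that $o=0$, and consider a $\lambda$-expander $K$ with stationary distribution $\nu$, edge length $\ell$, and $\lambda=1/(4\sqrt k)$. Let $F$ be the radial retraction onto the ball of radius $\Delta$, which is 2-Lipschitz. Then $\mathbb E\|F-KF\|\le2\ell$. By (4),
$$\mathbb E\|x-F(x)\|=\mathbb E(\|x\|-\Delta)_+\le2\ell.$$
John's theorem gives a Euclidean norm with $|v|\le\|v\|\le\sqrt k\,|v|$. Applying Definition 2 in each coordinate yields $\mathbb E\|KF-\mathbb EF\|\le\sqrt k\,\lambda\Delta=\Delta/4$. Therefore
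$$\Delta\le2\,\mathbb E\|x-\mathbb EF\|\le8\ell+\Delta/2.$$
So $\gamma_\lambda\le16$, and (3) gives $\gamma_{1/n}=O(1+\log k/\log n)$.

**The space $\ell_\infty^k$.** Let $\mu$ be a coordinatewise median. If the ball of radius $\Delta/4$ around $\mu$ has mass at least $1/2$, take it as $A$. Then $\mathbb E\,d(x,A)\ge\Delta/4$.

Otherwise, one of the $2k$ sets $\{x:\pm(x_j-\mu_j)>\Delta/4\}$ has mass at least $1/(4k)$. This set is at distance at least $\Delta/4$ from half of the mass. Hence $\kappa_{\lceil\log(4k)\rceil}\le8$, and (8) gives the deterministic bound. The randomized bound was proved for all norms above.

For the lower bounds, the expander on $k$ points embeds isometrically in $\ell_\infty^k$ by $x\mapsto(d(x,y))_y$.

**Euclidean spaces.** Applying (4) to linear functions and averaging over directions gives $\gamma_{1/2}\le2$.

For the deterministic upper bound, let $j=\min\{t,k\}$. A random orthogonal projection $\Pi$ of rank $j$ satisfies $\mathbb E|\Pi v|=\Omega(\sqrt{j/k})\,|v|$. So some projection retains an $\Omega(\sqrt{j/k})$ fraction of $\Delta$. Its image has doubling dimension $O(j)$, and hence $\kappa_t=O(1)$. Pulling back the set from Definition 1 shows that $\kappa_t(X)=O(1+\sqrt{k/t})$.

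For the lower bound, let $G$ be a standard Gaussian in $\mathbb R^k$. Choose a map $\pi$ with finite range $X$ and $\mathbb E|G-\pi(G)|\le\eta:=2^{-t}/10$. The law $\nu$ of $\pi(G)$ has $\Delta(\nu)=\Omega(\sqrt k)$.

Talagrand's [1996] inequality couples $G$ with its conditioning $G'$ on any event of probability $p$ so that $\mathbb E|G-G'|^2\le2\ln(1/p)$. For $\nu(A)\ge2^{-t}$, apply it to the event $\pi(G)\in A$. This gives
$$\mathbb E_\nu\,d(x,A)\le\eta+\sqrt{2t}+2^t\eta=O(\sqrt t),$$
so $\kappa_t(X)=\Omega(\sqrt{k/t})$.

**Planar graphs.** For every weighted planar graph metric and every $\nu$, there is a 1-Lipschitz function $f$ with $\mathbb E|f(x)-f(x')|=\Omega(\Delta(\nu))$ [Rabinovich, 2008; Feige et al., 2008]. Thus $\kappa_t\le\kappa_1=O(1)$, and Theorem 2 gives both entries. ∎
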